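# Exact, unbiased and efficient tests for the number of principal components and for other algebraic hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the number of principal components are usually approximate or conservative, because the strengths of the true components are nuisance parameters. We show that exactness can be achieved with no first-order loss of power. For every polynomial null hypothesis in an exponential family with a continuous sufficient statistic, we construct a nonrandomized p-value that is exactly uniform on the whole null, singular points included. It is strictly unbiased, and at regular points it is asymptotically equal to the likelihood ratio p-value. For a finite family of hypotheses, the null p-values are also exactly independent. The result covers the rank of a noisy matrix, principal components with unknown noise level, canonical correlation, discriminant analysis and factor analysis. A converse shows that the detection boundary of exact tests is governed by the distance to the *complex* points of the null.

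## 1. Introduction

### 1.1 Overview

Suppose that we observe an $N\times p$ matrix $Y=B+\sigma E$, where $E$ has independent standard normal entries. To choose the number of components, one can test

$$H_k:\ \operatorname{rank}(B)\le k-1,\qquad k=1,2,\dots,$$

and apply a stopping rule to the p-values.

Choi, Taylor and Tibshirani (2017) sought exact tests for this purpose. Their p-values are uniform under the condition that $B$ vanishes on the residual *sample* singular spaces. For $B\ne0$, this condition does not follow from $H_k$. They also left open the independence that their stopping rule requires, handled unknown $\sigma$ by substituting an estimate, and proposed canonical correlation analysis (CCA) and linear discriminant analysis (LDA) as future problems.

Behind these points lies one question. Can a test of dimension be exact for all signal strengths without giving up the power of the classical tests?

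We show that it can, and that the only property of rank needed is that it is defined by polynomial equations. The p-values that we obtain are functions of the sufficient statistic alone. In finite samples they are exactly uniform and independent under the true hypotheses, and stochastically smaller than uniform under the false ones. For rank, they agree asymptotically with the likelihood ratio p-values as soon as the retained components exceed the sampling error by a prescribed, arbitrarily slowly growing factor.

This is an existence theorem. The rejection regions are irregular, and Section 3.1 shows that some unusual behavior is unavoidable. Exactness, independence and unbiasedness hold in every dimension, while the asymptotic statements keep the dimension fixed.

### 1.2 Related work

The classical tests of dimension use chi-square limits (Anderson, 1951; Muirhead, 1982), and Kritchman and Nadler (2008) use the Tracy–Widom law. Schott (1984) gives finite-sample bounds. Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) reduce conservativeness by conditioning on larger roots, and verify size numerically. At singular points of a null hypothesis the chi-square limit fails (Drton, 2009; Concordet, 2026). Maximized p-values (Berger and Boos, 1994) and universal inference (Wasserman, Ramdas and Balakrishnan, 2020) are valid there, but they are not exact.

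The closest work is the theory of similar tests. Wijsman (1958) observed that a polynomial constraint on the natural parameter gives a differential operator that produces similar tests. His identity, (2.1) below, is our starting point. Linnik (1968) developed this theory and showed that, in the Behrens–Fisher problem, nonrandomized similar tests cannot satisfy natural smoothness conditions. Linnik, Romanovskii and Sudakov (1964) constructed irregular ones for that problem. Miles and Chambaz (2021) give similar tests of the mediation hypothesis $\theta_1\theta_2=0$, and McCormack (2025) studies the existence of unbiased tests in multinomial models by algebraic methods. Andrews (2012) shows that similarity forces poor power for inequality hypotheses.

To our knowledge, it was not known that exactness, unbiasedness and efficiency are compatible for general polynomial hypotheses. Our proof also borrows the Baire category form of convex integration, as in De Lellis and Székelyhidi (2009), and a projection argument in the spirit of Ji, Kollár and Shiffman (1992).

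### 1.3 Organization of the paper

Section 2 states the main theorem, describes the construction and gives the converse. Section 3 applies the theorem to rank estimation, and Section 4 gives further examples. Section 5 concludes. Proofs are in the Appendix.

## 2. Exact Tests of Algebraic Hypotheses

Let $X_1,\dots,X_n$ be independent draws from a minimal exponential family with densities $\exp\{\theta\cdot S(x)-A(\theta)\}$ and open natural parameter space $\Theta\subset\mathbb R^d$. Write $T_n=\sum_iS(X_i)$ and $I(\theta)=\nabla^2A(\theta)$. We make one assumption.

**(A)** For some $n_0$, the statistic $T_{n_0}$ has a bounded Lebesgue density under every $\theta$.

This holds for Gaussian models with unknown means or covariances, because a $p\times p$ Wishart density is bounded once there are $p+1$ degrees of freedom.

For $j=1,\dots,J$, let $V_j\subset\mathbb C^d$ be the complex zero set of finitely many real polynomials. Assume that $V_j$ is nonempty and that all its components have codimension $c_j\ge1$. The hypotheses are

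$$H_j=V_j\cap\Theta .$$

Let $\bar P_j$ be the usual approximate p-value, namely the upper $\chi^2_{c_j}$ tail probability of twice the log-likelihood ratio for $H_j$. It may be defined arbitrarily when the ratio is undefined.

### 2.1 The main theorem

Fix $D$ so large that the ideal of each $V_j$ is generated by polynomials of degree at most $D$. Call $V_j$ **$s$-flat** at $\theta_0\in H_j$ if there are $c_j$ real polynomials of degree at most $D$ that vanish on $V_j$ and satisfy two conditions:

- their gradients at $\theta_0$ are orthonormal;
- their Taylor coefficients at $\theta_0$ of each order $h\ge2$ are at most $s^{1-h}$ in absolute value.

At a nonsingular point, $V_j$ is $s$-flat for some $s>0$. The number $s$ plays the role of a radius of curvature.

**Theorem 2.1.** *Assume (A), and fix any sequence $\rho_n\to\infty$ with $\rho_n=o(\sqrt n)$. For every $n\ge2n_0$ there are Borel functions $P_1,\dots,P_J$ of $T_n$, with values in $[0,1]$, that have the following properties for every $\theta\in\Theta$.*

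**(a) Exactness and independence.** *The $P_j$ with $\theta\in H_j$ are independent $\mathrm{Unif}(0,1)$ variables, and are independent of the remaining ones.*

**(b) Strict unbiasedness.** *If $\theta\notin H_j$, then $\mathbb P_\theta(P_j\le\alpha)>\alpha$ for all $\alpha\in(0,1)$.*

*Moreover, the following hold in probability under any sequence $\theta_n$ in a compact subset of $\Theta$.*

**(c) Uniform consistency.** *If $\sqrt n\operatorname{dist}(\theta_n,V_j)\ge\rho_n$, then $P_j\to0$.*

**(d) Efficiency.** *Suppose that $\theta_n$ is within $O(n^{-1/2})$ of a point of $H_j$ at which $V_j$ is $(\rho_n/\sqrt n)$-flat, and that $\sqrt n\operatorname{dist}(\theta_n,V_i)\ge\rho_n$ for all $i<j$. Then $P_j-\bar P_j\to0$.*

For a single hypothesis, (d) applies at every nonsingular null point and under all its local alternatives. The exact test then makes the same decision as the likelihood ratio test with probability tending to one. For a nested family, (d) applies to the smallest hypothesis compatible with the data.

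### 2.2 The construction

We first construct randomized p-values from a block of $m\ge 2n_0$ observations with sufficient statistic $T_m$. Choose a center $\theta_0$ and a matrix $\Gamma$ with $\Gamma^TI(\theta_0)\Gamma=\mathrm{Id}$, and use the local coordinates

$$\theta=\theta_0+\Gamma x/\sqrt m,\qquad W=\Gamma^T\{T_m-m\nabla A(\theta_0)\}/\sqrt m .$$

Let $q_m$ be the continuous density of $W$ under $\theta_0$. Under $\theta$, its density is $e^{x\cdot w}q_m(w)/Z(x)$, where $Z(x)$ is a normalizing constant. For a polynomial $F$ and $g\in C_c^\infty(\{q_m>0\})$, integration by parts gives

$$\mathbb E_\theta\left[\frac{F(-\partial)g}{q_m}(W)\right]=\frac{F(x)}{Z(x)}\int g(w)e^{x\cdot w}\,dw. \tag{2.1}$$

**Test 2.1 (Block test).** Fix an integer $\ell\ge2$, a real polynomial $F(x)\ge0$ that vanishes on the null, and nonnegative functions $g_1,\dots,g_{\ell-1}\in C_c^\infty(\mathbb R^d)$. If $q_m$ is not positive on their supports, draw $P$ uniformly. Otherwise put

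$$h_0=h_\ell=0,\qquad h_i=\frac{F(-\partial)g_i}{q_m},\qquad \lambda=\max\Big\{1,\ \ell\max_i\sup_w\,(h_{i-1}-h_i)(w)\Big\}.$$

Choose $i\in\{1,\dots,\ell\}$ with probability $1/\ell+(h_i-h_{i-1})(W)/\lambda$, and draw $P$ uniformly from $((i-1)/\ell,\,i/\ell]$.

The definition of $\lambda$ makes these probabilities nonnegative, and they sum to one. By (2.1), $\mathbb P_\theta(P\le i/\ell)-i/\ell$ is a nonnegative multiple of $F(x)$. Linear interpolation gives

$$\mathbb P_\theta(P\le u)\ge u\quad\text{for all }\theta\text{ and }u\in[0,1],\text{ with equality on the null.} \tag{2.2}$$

Property (2.2) holds for every choice of the ingredients, so we are free to choose them for power. Near a flat point we can arrange that $F(-\partial)$ is almost the Laplacian in the directions normal to the null. Solving a Poisson equation for $g_i$ then reproduces the chi-square test. Away from $V_j$ we can arrange that $F$ is almost constant.

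A small pilot sample makes these choices, and disjoint blocks give independence. Finally, rapidly oscillating functions of the form $F(-\partial)g$ replace the random draws without changing any null distribution.

### 2.3 The price of exactness

The distance in (c) is measured in $\mathbb C^d$. The next result shows that this is necessary.

**Theorem 2.2.** *Let $V$ be one of the $V_j$, and let $\mathcal W$ be an irreducible component of the analytic set $V\cap(\Theta+i\mathbb R^d)$. Suppose that a test, possibly randomized, has rejection probability $\alpha$ on a nonempty relatively open set of real points of $\mathcal W$ that are nonsingular in $V$. Then it has rejection probability $\alpha$ at every real point of $\mathcal W$.*

*Moreover, for each compact $K\subset\Theta$ there are $C,\varepsilon>0$, independent of $n$ and of the test, such that*

$$\mathbb P_\theta(\text{accept})\ge(1-\alpha)^2\exp\{-Cn\operatorname{dist}(\theta,\mathcal W)^2\}$$

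*whenever $\theta\in K$ and $\operatorname{dist}(\theta,\mathcal W)<\varepsilon$.*

If $\Theta=\mathbb R^d$ and $V$ is irreducible with a nonsingular real point, then $\mathcal W=V$. In that case the two theorems determine the detection boundary of exact tests: consistency requires $\sqrt n\operatorname{dist}(\theta_n,V)\to\infty$, and any prescribed rate of divergence suffices.

## 3. Rank Estimation

### 3.1 Noisy matrices, CCA and LDA

Let $M$ be a linear map from $\mathbb R^d$ onto a space of rectangular matrices, and write $\Lambda_k(\cdot)$ for the $k$th largest singular value. Consider $H_k:\operatorname{rank}M(\theta)\le k-1$ for $k=1,\dots,J$, where $J$ is at most the smaller matrix dimension.

**Corollary 3.1.** *Assume (A), and let $\rho_n$ be as above. There are nonrandomized p-values satisfying (a) and (b) for which the following hold in probability, for $\theta_n$ in a compact set.*

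1. *If $\sqrt n\,\Lambda_k(M(\theta_n))\ge\rho_n$, then $P_k\to0$.*
2. *If $\sqrt n\,\Lambda_k(M(\theta_n))=O(1)$, and either $k=1$ or $\sqrt n\,\Lambda_{k-1}(M(\theta_n))\ge\rho_n$, then $P_k-\bar P_k\to0$.*

The corollary covers three problems.

- **A noisy matrix with known $\sigma$.** The matrix $Y/\sigma$ is distributed as $T_n/\sqrt n$ for $X_i\sim N(\theta,\mathrm{Id})$ with $\theta=B/(\sigma\sqrt n)$. The p-values are therefore functions of the single matrix $Y$, and (a) and (b) hold for all $B$. Here $n$ only indexes the range $\Lambda_1(B)=O(\sigma\sqrt n)$ covered by the power statements.
- **CCA.** For centered Gaussian vectors, take $\theta=\Sigma^{-1}$. Its off-diagonal block has rank equal to the number of nonzero canonical correlations.
- **LDA.** Let one replicate contain a fixed number of draws from each of $G$ Gaussian groups with a common unknown covariance $\Sigma$. Take $M(\theta)$ to have columns $\Sigma^{-1}(\mu_a-\mu_G)$, $a<G$. Its rank is the number of discriminant directions.

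An exact test cannot always resemble a threshold rule. Consider testing $\operatorname{rank}(B)\le r$ in the noisy matrix model with $p\le2r$. If $B$ is supported on its first $r$ columns, those columns of $Y$ are complete and sufficient. An exact test must therefore reject with conditional probability $\alpha$ given almost every value of them. When their norm is below $\varepsilon$, we have $\Lambda_{r+1}(Y)<\varepsilon$. So every exact test rejects some matrices arbitrarily close to the null.

### 3.2 Principal components with unknown noise level

Let $X_i\sim N_p(0,\Sigma)$. The model with $r\le p-2$ components states that $\Sigma-\sigma^2\mathrm{Id}$ is positive semidefinite of rank at most $r$ for some $\sigma>0$. In terms of $\theta=\Sigma^{-1}$, it lies in

$$V_{r+1}=\{a\,\mathrm{Id}+L:\ a\in\mathbb C,\ L=L^T,\ \operatorname{rank}L\le r\}.$$

This variety is irreducible, of codimension $(p-r)(p-r+1)/2-1$.

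Theorem 2.1 gives exact, independent p-values for all spike sizes and all $\sigma$. At a covariance with $r$ distinct spikes, $V_{r+1}$ is nonsingular and its real points coincide locally with the model. Hence $P_{r+1}$ is asymptotically equal to the p-value of the classical test for equality of the last $p-r$ eigenvalues.

Exactness does have a cost at exceptional alternatives. For $p=4$ and $r=1$, the rejection probability at $\sigma^2\operatorname{diag}(s,1,1,1)$ is analytic in $s>0$ and equals $\alpha$ for $s>1$. Every exact test therefore has power $\alpha$ at $\operatorname{diag}(1,2,2,2)$.

### 3.3 Stopping rules

Choi, Taylor and Tibshirani select the rank by the StrongStop rule,

$$\hat\kappa=\max\Big\{k:\ \exp\Big(\sum_{j=k}^J\frac{\log P_j}{j}\Big)\le\frac{\alpha k}{J}\Big\},\qquad \max\emptyset=0 .$$

G'Sell et al. (2016) prove that $\mathbb P(\hat\kappa>\kappa)\le\alpha$ if the p-values after the true rank $\kappa$ are independent and uniform. By (a), this guarantee now holds in finite samples in all the models above.

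In the setting of Corollary 3.1, suppose that $1\le\kappa\le J$ and $\sqrt n\Lambda_\kappa(M(\theta_n))\ge\rho_n$. Then $P_\kappa\to0$, so $\liminf_n\mathbb P(\hat\kappa=\kappa)\ge1-\alpha$.

## 4. Additional Examples

**Factor analysis.** Let $V_{r+1}$ be the Zariski closure of the inverses of the covariance matrices $\Psi+LL^T$, where $\Psi$ is diagonal and $L$ is $p\times r$. It is irreducible, and it is a proper subvariety when $(p-r)^2>p+r$. Theorem 2.1 gives exact, independent tests for the number of factors, including at singular parameter values. They are efficient at every nonsingular point of $V_{r+1}$ outside $V_r$.

**Other Gaussian hypotheses.** A rational constraint on means and covariances becomes polynomial in the natural parameter after denominators are cleared. Examples include vanishing tetrads, the mediation hypothesis and the Behrens–Fisher hypothesis.

**A cusp.** Let $X_i\sim N(\theta,\mathrm{Id}_2)$ and $H=\{\theta_2^2=\theta_1^3\}$. The point $(-a,0)$, with $a>0$, is at distance $a$ from $H$. A conservative test therefore detects it when $a\gg n^{-1/2}$. The point is, however, within $a^{3/2}$ of the complex null point $(-a,ia^{3/2})$. By Theorem 2.2, no exact test detects it unless $a\gg n^{-1/3}$. For the rank hypotheses of Section 3.1, real and complex distances are comparable, so this loss does not occur.

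## 5. Conclusions

The nuisance parameters in the classical problems of dimension do not prevent exact inference. Exactness, independence, unbiasedness and first-order efficiency can hold together, without randomization.

Two matters remain open. We give no rate in (d) and no practical implementation, since the proof uses a diagonal choice of a tuning parameter and a category argument. We also make no claim about efficiency when the dimension grows with the sample size.

## Appendix

Throughout, $\varphi$ is the standard normal density in the relevant dimension. For $w\in\mathbb R^d$ and a given codimension $c$, write $w=(w',w'')$ with $w'\in\mathbb R^c$. Convergence of polynomials means convergence of coefficients, with bounded degree.

### A.1 Lemma 1 and proof

**Lemma 1.** *For $m\ge2n_0$, the density $q_m$ is bounded and continuous. As $m\to\infty$, $\sup_w|q_m(w)-\varphi(w)|\to0$, uniformly over $\theta_0$ in a compact set and over the choice of $\Gamma$.*

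*Proof.* A compact subset of $\Theta$ lies in the convex hull of finitely many $\theta_i\in\Theta$, and on this hull $e^{\theta\cdot t}\le\max_ie^{\theta_i\cdot t}$. So the bound in (A) is locally uniform.

Let $\phi_\theta$ be the characteristic function of $S(X_1)$. By Plancherel's theorem, $\int|\phi_\theta|^{2n_0}$ is locally uniformly bounded. This proves the first claim.

As $\theta$ ranges over a compact set, the densities of $T_{n_0}$ form a compact subset of $L^1$. By the Riemann–Lebesgue lemma and continuity, $\sup_{|\xi|\ge\delta}|\phi_\theta(\xi)|$ is uniformly below one for each $\delta>0$. Third moments are uniformly bounded and covariances are uniformly nondegenerate. The Fourier inversion proof of the local limit theorem (Feller, 1971, Section XV.5) therefore applies uniformly. ∎

### A.2 Lemma 2 and proof

**Lemma 2.** *Let $V\subsetneq\mathbb C^d$ be a nonempty algebraic set. There are $D'$ and $C$ with the following property. For every real $\theta\notin V$ there is a real polynomial $F\ge0$ of degree at most $D'$ that vanishes on $V$, has $F(\theta)=1$, and has Taylor coefficients of order $h$ at $\theta$ bounded by $C\operatorname{dist}(\theta,V)^{-h}$.*

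*Proof.* By taking products, we may assume that $V$ is irreducible, of dimension $k<d$ and degree $e$. Translate so that $\theta=0$, and put $R=\operatorname{dist}(0,V)$.

The directions of the points of $V$ lie in a subvariety of $\mathbb{CP}^{d-1}$ of dimension $k$ and degree at most $e$. By Wirtinger's theorem, its volume is bounded in terms of $e$ and $d$. By Lelong's lower bound, every ball of small radius $\varepsilon$ centered on it contains at least a constant multiple of $\varepsilon^{2k}$ of that volume (see Chirka, 1989, for both facts). It therefore has an $\varepsilon$-net of at most $C\varepsilon^{-2k}$ points, with $C$ independent of $\theta$.

Let $\Pi$ be a $(k+1)\times d$ standard complex Gaussian matrix, and choose $b$ with $\mathbb P(\|\Pi\|\le b)\ge1/2$. For a unit vector $z$,

$$\mathbb P(|\Pi z|\le2b\varepsilon)\le(2b\varepsilon)^{2k+2}.$$

For a sufficiently small fixed $\varepsilon$, a union bound over the net gives a matrix $\Pi$ with

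$$\|\Pi\|\le b,\qquad |\Pi z|\ge b\varepsilon|z|\quad\text{for all }z\in V .$$

In particular, $\Pi$ is proper on $V$. So $\Pi V$ is an irreducible hypersurface of degree at most $e$ in $\mathbb C^{k+1}$, and it avoids the open ball of radius $b\varepsilon R$.

Compose its defining polynomial with $\Pi$, and normalize to obtain $f$ with $f(0)=1$. Then $f$ vanishes on $V$ and has no zero in $\{|z|<\varepsilon R\}$. Factoring $f$ on each complex line through $0$ shows that $|f|\le2^e$ on this ball. Cauchy's estimates bound its coefficients of order $h$ by $CR^{-h}$. Take $F=f\bar f$, where $\bar f$ has the conjugate coefficients. ∎

### A.3 Lemma 3 and proof

Put $Q_c(y)=\mathbb P(\chi^2_c\ge|y|^2)$ for $y\in\mathbb R^c$. This function is Lipschitz.

**Lemma 3.** *Fix $\ell$ and $c$. There are two choices of $g_1,\dots,g_{\ell-1}$ in Test 2.1, depending only on $\ell,c,d$, with the following properties. Limits are as $m\to\infty$, uniformly over centers in a compact set and over $|w|\le\ell^2$.*

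1. *With the first choice, if $F\to1$, then $\mathbb P(P>1/\ell\mid W=w)\to0$.*
2. *With the second choice, if $F(x)\to|x'|^2$, then $\mathbb P(|P-Q_c(w')|>(c+2)/\ell\mid W=w)\to0$.*

*Proof.* In any dimension, let $\eta$ be a smooth, radial, compactly supported function with values in $[0,1]$ that equals one on the ball of radius $\ell^2$.

*Part 1.* Take $g_i=(1-i/\ell)\eta\varphi$. By Lemma 1, $h_i\to(1-i/\ell)\eta$ uniformly on $\mathbb R^d$ for $1\le i\le\ell$. The limiting differences $h_{i-1}-h_i$ are at most $1/\ell$, so $\lambda\to1$. Where $\eta=1$, the probability of choosing $i=1$ tends to one.

*Part 2.* Let $\nu$ be the probability measure on $\mathbb R^c$ with density proportional to $\eta\varphi$, and put $U(y)=\nu\{z:|z|\ge|y|\}$. Then $U$ is uniform under $\nu$, and $|U-Q_c|\le c/\ell^4$.

Choose a smooth nondecreasing function $\tau$ with $\tau=0$ on $(-\infty,-1/2]$ and $\tau(s)+\tau(-s)=1$. Define

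$$\psi_0=0,\qquad\psi_\ell=1,\qquad\psi_i(y)=\tau\big(i-\ell U(y)\big)\quad(0<i<\ell).$$

For $0<i<\ell$, the function $\psi_i$ vanishes near $0$, so it is smooth. It is radial and nondecreasing in $|y|$, and $\int\psi_i\,d\nu=i/\ell$. Also $\psi_0\le\psi_1\le\dots\le\psi_\ell$.

The radial function $e_i=\eta\varphi\,(\psi_i-i/\ell)$ has integral zero and changes sign once, from negative to positive. Let $G_i$ be a smooth radial solution of $\Delta G_i=e_i$. As a function of the radius, it satisfies

$$s^{c-1}G_i'(s)=\int_0^se_i(t)\,t^{c-1}\,dt\le0,$$

with equality for large $s$. After adding a constant, $G_i$ is nonnegative and compactly supported.

Take $g_i(w)=G_i(w')\eta(w'')\varphi(w'')$, omitting the last two factors if $c=d$. Since $F(-\partial)$ converges to the Laplacian in $w'$, Lemma 1 gives

$$h_i(w)\to\eta(w')\eta(w'')\{\psi_i(w')-i/\ell\}$$

uniformly on $\mathbb R^d$. The limiting differences $h_{i-1}-h_i$ are again at most $1/\ell$, so $\lambda\to1$.

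For $|w|\le\ell^2$ we obtain $\mathbb P(P\le i/\ell\mid W=w)\to\psi_i(w')$. This limit is zero if $i\le\ell U(w')-1/2$ and one if $i\ge\ell U(w')+1/2$. Hence $|P-U(w')|\le3/(2\ell)$ with conditional probability tending to one. ∎

### A.4 Proof of Theorem 2.1: randomized p-values

Let $K_1,K_2,\dots$ be compact sets exhausting $\Theta$, with $K_\ell\subset\operatorname{int}K_{\ell+1}$.

**Step 1: the procedure.** Fix $\ell\ge2$ and put $m=\lfloor n/((J+1)\ell)\rfloor$. Divide the sample into a pilot block of size $m$, $J$ reserve blocks of size $m$, and a main block of size $m_*\ge(1-1/\ell)n$.

Let $\tilde\theta$ be the pilot maximum likelihood estimate, rounded to $n^{-1}\mathbb Z^d$. If $m<2n_0$, or if $\tilde\theta$ does not exist or lies outside $K_\ell$, draw all p-values independently and uniformly. Otherwise $\tilde\theta$ takes finitely many values, so all the choices below are measurable.

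Call $j$ *distant* if $\sqrt n\operatorname{dist}(\tilde\theta,V_j)\ge\rho_n/2$. For each distant $j$, apply Test 2.1 to reserve block $j$. Use the center $\tilde\theta$, the polynomial of Lemma 2 written in local coordinates, and the first choice in Lemma 3.

Next let $j$ be the first index that is not distant, if there is one. Look for a point $\theta_0\in H_j\cap K_{\ell+1}$ within $\ell/\sqrt n$ of $\tilde\theta$ at which $V_j$ is $(\rho_n/\sqrt n)$-flat. If there is such a point, choose one, and let $f=(f_1,\dots,f_{c_j})$ be the polynomials in the definition of flatness.

Choose $\Gamma$ so that its last $d-c_j$ columns span the kernel of the derivative of $f$ at $\theta_0$. In the local coordinates of the main block, an invertible real linear transformation of $f$ then has the form

$$\tilde f(x)=x'+\text{a polynomial with coefficients }O(1/\rho_n). \tag{A.1}$$

Apply Test 2.1 to the main block, with $F=|\tilde f|^2$ and the second choice in Lemma 3. Draw all remaining p-values independently and uniformly.

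**Step 2: finite-sample properties.** Given the pilot, the p-values use disjoint blocks and independent random draws. They are thus conditionally independent, and each satisfies (2.2) conditionally. A null p-value has the same conditional law for every value of the pilot. This proves (a), and also $\mathbb P_\theta(P_j\le u)\ge u$ for all $\theta$.

**Step 3: consistency.** Fix a compact $K$. Constants $C$ below do not depend on $\ell$ or $n$. Take $\ell$ so large that $K\subset\operatorname{int}K_\ell$, and let $n\to\infty$ with $\theta_n\in K$.

By asymptotic normality of the pilot estimate,

$$|\tilde\theta-\theta_n|\le\ell/(2\sqrt n) \tag{A.2}$$

with probability at least $1-C/\ell-o(1)$. On this event, the local parameter of $\theta_n$ has norm at most $C\ell$ in each block that is used. Given the pilot, $W$ has mean $x+o(1)$ and covariance $\mathrm{Id}+o(1)$. So $|W|\le\ell^2$ with probability at least $1-C/\ell-o(1)$.

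Under the hypothesis of (c), the event (A.2) makes $j$ distant for large $n$. In local coordinates, the polynomial of Lemma 2 tends to $1$. Lemma 3 gives

$$\limsup_n\mathbb E_{\theta_n}P_j\le C/\ell. \tag{A.3}$$

**Step 4: efficiency.** Assume the hypothesis of (d), with the flat point within $b/\sqrt n$ of $\theta_n$. Take $\ell\ge2b$, and let $C$ depend on $b$ as well. On (A.2), for large $n$, the index $j$ is the first that is not distant, and an admissible $\theta_0$ exists. Lemma 3 and (A.1) show that

$$\limsup_n\mathbb E_{\theta_n}\big[\,|P_j-Q_{c_j}(W')|\,;\ \text{(A.2) holds}\big]\le C/\ell. \tag{A.4}$$

We next identify the local shape of $H_j$. By (A.1) and the contraction mapping theorem, on any fixed polydisc centered at $0$ the zero set of $\tilde f$ is eventually a holomorphic graph $x'=u_n(x'')$. Here $u_n\to0$ uniformly, and $u_n$ is real for real arguments. This graph is a connected manifold of dimension $d-c_j$. The part of $V_j$ in the polydisc is a nonempty analytic subset of it with the same dimension, so it is the whole graph. Thus $H_j$ approaches the plane $x'=0$ uniformly on bounded sets.

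Let $W_\circ$ and $x_\circ$ be the statistic and the local parameter of $\theta_n$ for the *full* sample, with the same $\theta_0$ and $\Gamma$. The log-likelihood relative to $\theta_0$ is concave and equals $x\cdot W_\circ-|x|^2/2+o(1)$ uniformly on bounded sets. Since $W_\circ$ is tight and $x=0$ belongs to $H_j$, concavity confines both maximizations to a bounded set with probability arbitrarily close to one. As in Chernoff (1954), twice the log-likelihood ratio is $|W_\circ'|^2+o_{\mathbb P}(1)$. Hence, on (A.2),

$$\bar P_j=Q_{c_j}(W_\circ')+o_{\mathbb P}(1).$$

It remains to compare $W_\circ'$ with $W'$. Let $Z_\circ$ and $Z_*$ be the sufficient statistics of the full sample and of the main block, centered under $\theta_n$ and divided by $\sqrt n$ and $\sqrt{m_*}$ respectively. Then $\mathbb E|Z_\circ-Z_*|^2\le C/\ell$, and

$$W_\circ-W=\Gamma^T(Z_\circ-Z_*)+\big(1-\sqrt{m_*/n}\,\big)x_\circ+o(1).$$

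Because $\theta_n$ is within $b/\sqrt n$ of $H_j$, the graph description gives $|x_\circ'|\le Cb+o(1)$. Combining these facts with (A.4) and the Lipschitz property of $Q_{c_j}$ yields

$$\limsup_n\mathbb E_{\theta_n}|P_j-\bar P_j|\le C/\sqrt\ell. \tag{A.5}$$

**Step 5: choice of $\ell$.** Bounds (A.3) and (A.5) hold along all admissible sequences, with constants that depend only on $K$ and $b$. They therefore hold for the corresponding suprema over $\theta$. Diagonalizing over the pairs $(K,b)=(K_i,i)$ gives a sequence $\ell_n\to\infty$ for which (c) and (d) hold. Step 2 is valid for every $\ell$.

### A.5 Proof of Theorem 2.1: removing the randomization

Fix $n\ge2n_0$ and $\theta_*\in\Theta$. Let $q$ be the continuous density of $T_n$ under $\theta_*$, let $\Omega=\{q>0\}$, and let $L_\theta(t)$ be the likelihood ratio of $\theta$ to $\theta_*$. For a polynomial $F(\theta)$, write $\mathcal D_F=F(\theta_*-\partial_t)$. As in (2.1),

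$$\int(\mathcal D_Fg)L_\theta\,dt=F(\theta)\int gL_\theta\,dt,\qquad g\in C_c^\infty(\Omega). \tag{A.6}$$

**Step 1: a continuous kernel.** By sufficiency, the p-values of Section A.4 have a conditional density $k(t,u)$ given $T_n=t$, for $u\in[0,1]^J$, that does not depend on $\theta$. It is a step function of $u$ on a fixed finite grid.

If $m<2n_0$, then $k\equiv1$. Otherwise $q(t)k(t,u)$ is a finite sum, over the outcomes of the pilot, of convolutions of at least two bounded integrable functions. In either case $k$ is continuous in $t\in\Omega$.

**Step 2: a margin of unbiasedness.** Let $F_j$ be the sum of squares of the real polynomials that define $V_j$. It is nonconstant and nonnegative, and its zero set in $\Theta$ is $H_j$.

Take nonnegative $\gamma_i\in C_c^\infty(\Omega)$, $i\ge1$, with locally finite supports and with positivity sets covering $\Omega$. Scale them so that

$$\gamma_i+\sum_j|\mathcal D_{F_j}\gamma_i|\le2^{-i-1}q .$$

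Put $\gamma=\sum_i\gamma_i$ and $\hat\gamma(\theta)=\int\gamma L_\theta\,dt>0$. By dominated convergence, (A.6) holds with $g=\gamma$ and $F=F_j$. Define

$$k_1=1+\sum_j\operatorname{sgn}(\tfrac12-u_j)\frac{\mathcal D_{F_j}\gamma}{q},\qquad k_0=\Big(1-\frac1n\Big)k+\frac1nk_1 .$$

Then $k_1\ge1/2$. Under $\theta$, the kernel $k_1$ gives the p-values the density $1+\sum_j\operatorname{sgn}(\frac12-u_j)F_j(\theta)\hat\gamma(\theta)$, which does not involve the null coordinates. So $k_0$ satisfies (a), (c) and (d), is bounded below by $1/(2n)$, and gives

$$\mathbb P_\theta(P_j\le\alpha)\ge\alpha+n^{-1}\min(\alpha,1-\alpha)F_j(\theta)\hat\gamma(\theta). \tag{A.7}$$

**Step 3: a space of admissible kernels.** Put $F=\prod_jF_j$ and $F^{(j)}=F/F_j$. Let $\mathcal X_0$ consist of the kernels $k=k_0+\mathcal D_Fg/q$ that satisfy the following conditions:

- $g(t,u)$ is measurable and vanishes for $t$ outside a compact subset of $\Omega$. It is smooth in $t$, and each $t$-derivative is bounded uniformly in $(t,u)$.
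- $\int g(t,u)\,du=0$ for all $t$.
- $k$ is bounded below by a positive constant, uniformly in $u$, on each compact subset of $\Omega$.
- $\sup_{t,u}|\mathcal D_{F^{(j)}}g|/\gamma<1/(2n)$ for every $j$.

By (A.6), replacing $k_0$ by $k$ changes the density of the p-values under $\theta$ by

$$F_j(\theta)\int(\mathcal D_{F^{(j)}}g)(t,u)L_\theta(t)\,dt,$$

for any choice of $j$. This change is zero if $\theta$ lies in some $H_j$. In general it integrates to zero over $u$ and is bounded by $F_j(\theta)\hat\gamma(\theta)/(2n)$. Every member of $\mathcal X_0$ therefore satisfies (a), and satisfies (A.7) with $1/(2n)$ in place of $1/n$.

Identify a kernel with the probability measure $q(t)k(t,u)\,dt\,du$. Let $\mathcal X$ be the weak closure of $\mathcal X_0$ among probability measures on $\Omega\times[0,1]^J$. It is completely metrizable, and all its members have first marginal $q\,dt$.

Because this marginal is fixed, we may approximate $L_\theta$ and $\bar P_j$ in $L^1(q\,dt)$ by bounded continuous functions. It follows that the law of the p-values under $\theta$ is weakly continuous on $\mathcal X$. It also follows that $\mathbb E_\theta P_j$ and $\mathbb E_\theta|P_j-\bar P_j|$ are continuous on $\mathcal X$. This continuity is uniform for $\theta$ in a compact set, since the corresponding $L_\theta$ form a compact subset of $L^1(q\,dt)$.

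In particular, (a) passes to all of $\mathcal X$. So does the weakened form of (A.7), by the portmanteau theorem for the closed set $\{u_j\le\alpha\}$. Hence all members of $\mathcal X$ satisfy (a) and (b).

**Step 4: reducing the conditional variance.** For $\pi\in\mathcal X$, put $\mu(t)=\mathbb E_\pi(u\mid t)$ and

$$v(\pi)=\mathbb E_\pi|u-\mu(t)|^2=\inf_a\mathbb E_\pi|u-a(t)|^2,$$

where the infimum is over bounded continuous $a$. The function $v$ is bounded and upper semicontinuous.

We claim that every neighborhood of any $k\in\mathcal X_0$ contains some $k'\in\mathcal X_0$ with

$$v(k')\le v(k)-v(k)^2/(10J^2). \tag{A.8}$$

Let $v_j(t)$ be the conditional variance of $u_j$, and choose $j$ with $\int v_jq\,dt\ge v(k)/J>0$. For $\zeta\in C_c(\Omega)$ with $0\le\zeta\le1$, put

$$\beta_0(t,u)=\tfrac12\zeta(t)q(t)k(t,u)\{u_j-\mu_j(t)\}.$$

This function is continuous in $t$, uniformly in $u$. It satisfies

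$$\int\beta_0\,du=0,\qquad|\beta_0|\le\tfrac12qk,\qquad\int u_j\beta_0\,du=\tfrac12\zeta qv_j .$$

Let $\beta$ be a mollification of $\beta_0$ in $t$, so that $\int\beta\,du=0$. Take $\zeta$ equal to one on a sufficiently large compact set, and then take the mollification sufficiently fine. Since $\int v_j^2q\,dt\ge v(k)^2/J^2$, we obtain

$$|\beta|\le\tfrac23qk,\qquad\frac12\int\Big(\int u_j\beta\,du\Big)^2\frac{dt}{q}\ge\frac{v(k)^2}{9J^2}. \tag{A.9}$$

Choose $\xi\in\mathbb R^d$ at which the leading homogeneous part of $F$ is nonzero. For large $\omega$, define

$$g_\omega(t,u)=\operatorname{Re}\frac{\beta(t,u)\,e^{i\omega\xi\cdot t}}{F(\theta_*-i\omega\xi)} .$$

Leibniz's rule gives, uniformly in $(t,u)$ and with support in a fixed compact set,

$$\mathcal D_Fg_\omega=\beta\cos(\omega\xi\cdot t)+O(1/\omega),\qquad\mathcal D_{F^{(i)}}g_\omega=O(1/\omega)\quad\text{for all }i .$$

So $k_\omega=k+\mathcal D_Fg_\omega/q$ belongs to $\mathcal X_0$ for large $\omega$. By the Riemann–Lebesgue lemma, $k_\omega\to k$ weakly.

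The conditional mean under $k_\omega$ is $\mu+q^{-1}\cos(\omega\xi\cdot t)\int u\beta\,du+O(1/\omega)$. Since $v=\mathbb E|u|^2-\int|\mu|^2q\,dt$, the same lemma gives

$$\lim_{\omega\to\infty}v(k_\omega)=v(k)-\frac12\int\Big|\int u\beta\,du\Big|^2\frac{dt}{q}.$$

Together with (A.9), this proves (A.8).

**Step 5: conclusion.** By Baire's theorem, a bounded upper semicontinuous function on a complete metric space has a dense set of continuity points. Let $\pi$ be such a point for $v$, and take $k^{(s)}\in\mathcal X_0$ converging to $\pi$. By (A.8), there is a second sequence in $\mathcal X_0$ that converges to $\pi$ and has the reduced variances. Continuity at $\pi$ gives

$$v(\pi)\le v(\pi)-v(\pi)^2/(10J^2),$$

so $v(\pi)=0$. Thus $\pi$ is carried by the graph of a Borel map $t\mapsto(P_1(t),\dots,P_J(t))$.

This map satisfies (a) and (b) by Step 3. Choose $\pi$ so close to $k_0$ that $\mathbb E_\theta P_j$ and $\mathbb E_\theta|P_j-\bar P_j|$ change by at most $1/n$, for all $j$ and all $\theta\in K_n$. Then (c) and (d) are preserved. ∎

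### A.6 Proof of Theorem 2.2

By sufficiency, we may write the test as $\delta(T_n)\in[0,1]$. Fix $\theta\in\Theta$. The function

$$\zeta\mapsto\mathbb E_\theta\big[\{\delta(T_n)-\alpha\}\,e^{(\zeta-\theta)\cdot T_n}\big]$$

is holomorphic on $\Theta+i\mathbb R^d$.

Near a nonsingular real point, $V$ is the graph of a holomorphic map that is real for real arguments. By assumption, our function vanishes on an open real part of such a graph. It therefore vanishes on an open part of $\mathcal W$, and by the identity theorem on all of $\mathcal W$. This proves the first claim.

The function $A$ extends holomorphically to a complex neighborhood of $K$. For $\theta\in K$ and $\zeta=\theta+z\in\mathcal W$ with $|z|$ small, put

$$L=\exp\{z\cdot T_n-nA(\theta+z)+nA(\theta)\}.$$

Then $\mathbb E_\theta L=1$ and $\mathbb E_\theta[(1-\delta)L]=1-\alpha$. In the expression

$$\log\mathbb E_\theta|L|^2=n\{A(\theta+2\operatorname{Re}z)+A(\theta)-2\operatorname{Re}A(\theta+z)\},$$

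the terms of order zero and one in $z$ cancel. So it is at most $Cn|z|^2$. By the Cauchy–Schwarz inequality,

$$(1-\alpha)^2\le\mathbb E_\theta(1-\delta)\;e^{Cn|z|^2}.$$

Let $|z|$ decrease to $\operatorname{dist}(\theta,\mathcal W)$. ∎

### A.7 Proof of Corollary 3.1

Let $V_k$ be the complex variety on which $\operatorname{rank}M(\theta)\le k-1$. It is irreducible. The Eckart–Young theorem holds over both $\mathbb R$ and $\mathbb C$, and $M$ is onto. So $\operatorname{dist}(\theta,V_k)$ is comparable to $\Lambda_k(M(\theta))$, with constants that depend only on $M$.

In case 2, truncating the singular value decomposition gives a point $\theta_0\in H_k$ within $O(n^{-1/2})$ of $\theta_n$. After orthogonal changes of basis,

$$M(\theta_0)=\operatorname{diag}(\Lambda_1,\dots,\Lambda_{k-1},0,\dots,0).$$

Consider the $k\times k$ minors that contain the leading $(k-1)\times(k-1)$ block, each divided by $\Lambda_1\cdots\Lambda_{k-1}$. They vanish on $V_k$, and their number is its codimension. Their linear terms at $\theta_0$ are the entries of the lower right block of $M(\theta-\theta_0)$.

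Each term of order $h$ contains $h-1$ reciprocals of the $\Lambda_i$, so its coefficient is at most $C\Lambda_{k-1}^{1-h}$. The gradients can be orthonormalized by a linear transformation whose norm is bounded in terms of $M$. Hence $V_k$ is $a\Lambda_{k-1}$-flat at $\theta_0$ for a constant $a>0$. For $k=1$ it is a linear space, and is $s$-flat for every $s$.

For $i<k$, the distance from $\theta_n$ to $V_i$ is at least a constant multiple of $\Lambda_{k-1}$. Now apply Theorem 2.1 with a sufficiently small constant multiple of $\rho_n$. ∎

## References

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* **22** 327–351.

Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

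Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

Chirka, E. M. (1989). *Complex Analytic Sets.* Kluwer.

Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. *Ann. Statist.* **45** 2590–2617. arXiv:1410.8260.

Concordet, D. (2026). Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761.

De Lellis, C. and Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Ann. of Math.* **170** 1417–1436.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37** 979–1012.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. Ser. B* **78** 423–444.

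Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quant. Econ.* **10** 487–526.

Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.

Ji, S., Kollár, J. and Shiffman, B. (1992). A global Łojasiewicz inequality for algebraic varieties. *Trans. Amer. Math. Soc.* **329** 813–818.

Kritchman, S. and Nadler, B. (2008). Determining the number of components in a factor model from limited noisy data. *Chemometr. Intell. Lab. Syst.* **94** 19–32.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Linnik, Yu. V., Romanovskii, I. V. and Sudakov, V. N. (1964). A nonrandomized homogeneous test in the Behrens–Fisher problem. *Dokl. Akad. Nauk SSSR* **155**.

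McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. Preprint.

Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. Preprint.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika* **71** 561–567.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29** 1028–1045.
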